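\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{xspace}
\usepackage{hyperref}
\usepackage{thm-restate}
\usepackage[hmargin=2.5cm,vmargin=3.2cm]{geometry}

\newcommand{\ICFD}{\ensuremath{\mathsf{ICFD}}\xspace}
\newcommand{\EFO}{\ensuremath{\mathsf{EF1}}\xspace}
\newcommand{\EFX}{\ensuremath{\mathsf{EFX}}\xspace}
\newcommand{\MMS}{\ensuremath{\mathsf{MMS}}\xspace}
\newcommand{\FPT}{\ensuremath{\mathsf{FPT}}\xspace}
\newcommand{\mms}{\mathsf{mms}}
\newcommand{\sbn}{\mathsf{sbn}}
\newcommand{\tw}{\mathsf{tw}}
\newcommand{\fvs}{\mathsf{fvs}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}
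\newtheorem{remark}[theorem]{Remark}

\title{EFX and Exact Maximin Shares\\ in Incomplete Connected Fair Division of Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \textit{connected fair division}, the items are the vertices of a graph and each of $n$ agents receives a connected set. On a tree, every agent can be given her \textit{maximin share} (\MMS), but if all items must be assigned, then even envy-freeness up to one item can be impossible. \textit{Incomplete} allocations, studied by Gahlawat and Zehavi, may leave items unassigned.

We show that on trees, when the number of assigned items is not prescribed, envy can be controlled at no cost in the share. For any number of agents with monotone valuations, there is a possibly incomplete allocation that satisfies exact \MMS, is weakly Pareto optimal, and is \EFX, meaning that envy disappears after the removal of any item that keeps the envied bundle connected. In fact, $n-1$ vertices meet every connected set that some agent prefers to her own bundle.

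For monotone valuations, a connected graph guarantees \EFX together with \MMS if and only if it has no cycle of length four or more. On an arbitrary graph $G$, some \EFX allocation has all preferred sets met by $\sbn(G)(n-1)$ vertices, where $\sbn$ is the \textit{strict bramble number}. For two agents this bound is tight on every graph. Finally, for integer valuations given by value oracles, we compute an \EFX and \MMS allocation of a tree in \FPT time parameterized by $n$.
\end{abstract}

\section{Introduction}
Offices along corridors, plots of land and stretches of a network are useful mainly in connected pieces. Bouveret et al.~\cite{Bouveret} modeled such items as the vertices of a graph, and required every agent's \textit{bundle} to be connected. Two existence theorems are central to this model. On every tree, each agent can receive her \textit{maximin share} (\MMS), the value she can secure by forming $n$ disjoint bundles and taking the worst~\cite{Bouveret}. On every path, there is an allocation that is \textit{envy-free up to one item} (\EFO)~\cite{Bilo,Igarashi}. The second theorem does not extend to trees: it fails on the star with three leaves.

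Gahlawat and Zehavi~\cite{GZ} pointed to a cause of such failures. When all items must be assigned, the owner of a vertex with many pendant neighbors is forced to take most of them. With this as one motivation, they introduced \textsc{Incomplete Connected Fair Division} (\ICFD), in which exactly $p$ items are assigned. They proved that deciding whether an \EFO or \EFX (\textit{envy-free up to any item}) allocation exists is W[1]-hard parameterized by $p$, and their reduction produces a tree and three agents.

This leaves open what incompleteness achieves for the agents. If $p$ may be chosen, then \EFX alone is trivial, since each agent can be given one item. The question is whether envy can be controlled \textit{without discarding the value to which the agents are entitled}.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|c|}
\hline
\textbf{Item graph} & \textbf{Result} & \textbf{Theorem}\\ \hline
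Tree & \EFX, \MMS, weak Pareto optimality; blocker of size $n-1$ & \ref{th:tree}\\ \hline
No cycle of length $\ge 4$ & \EFX, \MMS, weak Pareto optimality & \ref{th:char}\\ \hline
No cycle of length $\ge 4$ & \EFX and \MMS in \FPT time by $n$ (integer values) & \ref{th:fpt}\\ \hline
Some cycle of length $\ge 4$ & \MMS can fail for two agents & \ref{th:char}\\ \hline
Any graph & \EFX; blocker of size $\sbn(G)(n-1)$, tight for $n=2$ & \ref{th:sbn}\\ \hline
\end{tabular}
\caption{Results for connected graphs, monotone valuations and possibly incomplete allocations.}\label{tab}
\end{table}

\smallskip
\noindent\textbf{Our Contribution.}
We answer this question affirmatively for trees. Table~\ref{tab} lists the results. Throughout, allocations may be incomplete, the number of assigned items is not prescribed, and there are at least as many items as agents. As in~\cite{GZ}, \EFX refers to the removal of items that keep the bundle connected.

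Given an allocation, call a bundle \textit{coveted} if some agent strictly prefers it to her own. This bundle may be any connected set, and it may overlap several assigned bundles. A \textit{blocker} is a set of vertices that meets every coveted bundle.

\begin{restatable}{theorem}{ThTree}\label{th:tree}
Let $G$ be a tree, and let $n$ agents have monotone valuations. Then there is an \EFX allocation with a blocker of size at most $n-1$. This allocation satisfies \MMS and is weakly Pareto optimal. It can be chosen so that no bundle of unassigned vertices is coveted.
\end{restatable}

The maximin shares are those of the whole tree, and weak Pareto optimality is relative to all allocations, including complete ones. To our knowledge, the compatibility of an envy guarantee with exact \MMS on trees was not known even for \EFO and additive valuations. Neither completeness nor full Pareto optimality can be added (Observation~\ref{O:star}).

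Next, we determine the graphs to which the guarantee extends. On each graph that guarantees \MMS for monotone valuations, \EFX can be had as well.

\begin{restatable}{theorem}{ThChar}\label{th:char}
For a connected graph $G$ with at least two vertices, the following are equivalent.
\begin{enumerate}
\item For every $n\le |V(G)|$ and all monotone valuations of $n$ agents, some allocation is \EFX, \MMS and weakly Pareto optimal.
\item For all monotone valuations of two agents, some allocation is \MMS.
\item $G$ has no cycle of length at least four.
\end{enumerate}
\end{restatable}

On general graphs, the size of a blocker is governed by the \textit{strict bramble number} $\sbn(G)$. This parameter equals one on trees, and it is at most $\tw(G)+1$, where $\tw$ denotes treewidth.

\begin{restatable}{theorem}{ThSbn}\label{th:sbn}
Let $G$ be any graph, and let $n$ agents have monotone valuations. Then there is an \EFX allocation with a blocker of size at most $\sbn(G)(n-1)$. It gives every agent at least her $1$-out-of-$d$ maximin share for $d=\sbn(G)(n-1)+1$. Conversely, on every graph $G$ with at least two vertices, there are monotone valuations of two agents for which every blocker of every allocation has size at least $\sbn(G)$.
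\end{restatable}

The negative parts of Theorems~\ref{th:char} and~\ref{th:sbn} use non-additive valuations. The positive parts rest on a fixed point argument. Nevertheless, they lead to a parameterized algorithm, in contrast to the hardness of \ICFD for a prescribed $p$.

\begin{restatable}{theorem}{ThFpt}\label{th:fpt}
Let $G$ be a connected graph on $m$ vertices with no cycle of length at least four. Let $n$ agents have monotone valuations with values in $\{0,\ldots,U\}$, given by value oracles. Then an allocation that is \EFX and \MMS can be computed deterministically in time $n^{\mathcal{O}(n)}(m+\log U)^{\mathcal{O}(1)}$.
\end{restatable}

Our main tool is a rule that takes a distribution of demand on a tree and decides how much of each subtree is on offer. The rule is continuous, and it offers in full every subtree that avoids certain $n-1$ nodes. At a fixed point, the agents' demands can be rounded to disjoint subtrees.

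\smallskip
\noindent\textbf{Brief Survey.}
The maximin share is due to Budish~\cite{Budish}. For complete connected allocations, Bil\`o et al.~\cite{Bilo} studied \EFO on paths, including its relation to \MMS, and Igarashi~\cite{Igarashi} proved its existence for any number of agents. Igarashi and Peters~\cite{IP} showed that \EFO and Pareto optimality can be incompatible on a path. Bousquet et al.~\cite{BCTZ} recently quantified how widely complete \EFO allocations fail on trees. For \ICFD, Ajaykrishnan and Lokshtanov~\cite{AL} gave further hardness results and a parameterized approximation scheme for envy-freeness.

Without connectivity, unassigned items were used to obtain \EFX by Caragiannis, Gravin and Huang~\cite{CGH} and by Chaudhury et al.~\cite{CKMS}. In that setting, partial \EFX allocations are compatible with $2/3$ of the maximin share for additive valuations~\cite{AR}, and with the residual maximin share for monotone valuations~\cite{AFMMR}; see~\cite{ARei} for ordinal shares. For divisible graphs, and without any envy guarantee, $1$-out-of-$d$ maximin shares are attainable with $d=n+\fvs(G)$, where $\fvs$ is the feedback vertex number~\cite{ESS}, and with $d=n+(n-1)\tw(G)$~\cite{BHS}. We obtain both values of $d$ for indivisible items together with \EFX (Remark~\ref{R:fvs}). The strict bramble number, under the name \textit{thicket number}, was shown by Bousquet, Li and Vetta~\cite{BLV} to govern the ratio between covering and packing in coalition games on graphs.

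The closest topological work that we know of is the tree version of K\H{o}nig's theorem of Aharoni, Berger and Ziv~\cite{ABZ} and Berger's KKM theorem for trees~\cite{Berger}, which were developed for covering and packing problems. We use neither result. The pattern of finding a fixed point and then extracting a matching follows Gale~\cite{Gale}. Trimming pieces and discarding the remainder is a familiar device in cake cutting~\cite{SHA}. Our algorithm also uses the perturbation argument of Alkan, Demange and Gale~\cite{ADG}.

\smallskip
\noindent\textbf{Motivation.}
An allocator who leaves offices empty should be able to justify doing so. A blocker $Z$ of size $n-1$ is a short justification. Each agent can check it by evaluating the components of $G-Z$, and it proves that in any other allocation some bundle is coveted by nobody.

The usual route to partial \EFX allocations does not give this. That route repeatedly makes an agent better off while harming no one~\cite{CKMS}. Consider the path $v_1v_2v_3v_4$ with additive values $(1,1,1,1)$ for agent~1 and $(0,1,1,0)$ for agent~2. The allocation $(\{v_1\},\{v_2,v_3\})$ is \EFX, and nobody covets $\{v_4\}$. Yet agent~1 has only half of her maximin share, and she cannot gain unless agent~2 loses. The locations of the bundles and the agents' values therefore have to be chosen together.

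\section{Preliminaries}\label{S:prelim}
We write $[n]=\{1,\ldots,n\}$.

\smallskip
\noindent\textbf{Graph Theory.}
Graphs are finite and simple, and cycles need not be induced. We call the vertices of an auxiliary tree $T$ \textit{nodes}. A \textit{subtree} is a nonempty connected set of nodes. If $T$ is rooted, then $\ch(x)$ is the set of children of $x$, the \textit{top} of a subtree $S$ is its node closest to the root, and $\partial S$ is the set of nodes outside $S$ whose parent lies in $S$.

\smallskip
\noindent\textbf{Incomplete Connected Fair Division.}
An instance has an item graph $G$ on $m$ vertices and a set $[n]$ of agents, where $n\le m$. A \textit{bundle} is a nonempty set $S\subseteq V(G)$ such that $G[S]$ is connected. Agent $i$ has a value $u_i(S)\ge 0$ for each bundle $S$, and $u_i(\emptyset)=0$. All valuations are \textit{monotone}: $u_i(S)\le u_i(S')$ for bundles $S\subseteq S'$. Additive valuations with nonnegative item values are a special case.

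An \textit{allocation} is a tuple $\Pi=(\pi_1,\ldots,\pi_n)$ of pairwise disjoint bundles. It is \textit{complete} if the bundles cover $V(G)$. Let $\tau_j$ be the set of those $v\in\pi_j$ for which $\pi_j\setminus\{v\}$ is a bundle or is empty. The \textit{$1$-out-of-$d$ maximin share} of agent $i$ is
\[
\mms_i^d=\max\Big\{\min_{j\in[d]}u_i(S_j)\ \Big|\ S_1,\ldots,S_d\text{ are pairwise disjoint bundles}\Big\},
\]
with $\mms_i^d=0$ if $d>m$. In a connected graph, disjoint bundles can be enlarged to a partition of $V(G)$ into bundles, so this agrees with the usual definition. The allocation $\Pi$ is:
\begin{itemize}
\item \EFO if for all $i,j$, we have $u_i(\pi_i)\ge u_i(\pi_j\setminus\{v\})$ for some $v\in\tau_j$;
\item \EFX if for all $i,j$, we have $u_i(\pi_i)\ge u_i(\pi_j\setminus\{v\})$ for every $v\in\tau_j$;
\item \MMS if $u_i(\pi_i)\ge \mms_i^n$ for all $i$;
\item \textit{weakly Pareto optimal} if no allocation gives every agent a strictly larger value.
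\end{itemize}
A bundle $S$ is \textit{coveted} if $u_i(S)>u_i(\pi_i)$ for some $i$. A \textit{blocker} of $\Pi$ is a subset of $V(G)$ that meets every coveted bundle.

\smallskip
\noindent\textbf{Parameterized Complexity.}
A \textit{value oracle} returns $u_i(S)$ when given $i$ and a bundle $S$. For integer values at most $U$, an algorithm is \FPT parameterized by $n$ if it runs in time $g(n)(m+\log U)^{\mathcal{O}(1)}$ for a computable function $g$.

\subsection{Preliminary Results and Observations}

\begin{observation}\label{O:efx}
If $Y\subsetneq X$ are bundles, then $Y$ is contained in a bundle $X\setminus\{v\}$ with $v\in X$. Hence, $\Pi$ is \EFX if and only if no bundle properly contained in some $\pi_j$ is coveted.
\end{observation}
\begin{proof}
Grow $Y$ to $X$ by adding one adjacent vertex at a time, and let $v$ be the last vertex added. The second statement follows from monotonicity.
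\end{proof}

\begin{observation}\label{O:share}
Suppose that $\Pi$ has no $d$ pairwise disjoint coveted bundles, as is the case if it has a blocker of size less than $d$. Then $u_i(\pi_i)\ge\mms_i^d$ for every $i$. If $d=n$, then $\Pi$ is also weakly Pareto optimal.
\end{observation}
\begin{proof}
If $u_i(\pi_i)<\mms_i^d$, then the $d$ bundles attaining $\mms_i^d$ are coveted. If another allocation is strictly better for every agent, then its $n$ bundles are coveted.
\end{proof}

\begin{observation}\label{O:star}
On the star with three leaves, with two agents and $u_1(S)=u_2(S)=|S|$, no \EFO allocation is complete or Pareto optimal.
\end{observation}
\begin{proof}
A complete allocation has bundles of sizes one and three, so it is not \EFO. In an incomplete allocation, some agent can be given one more vertex at no loss to the other.
\end{proof}

The following fact about subtrees is classical.

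\begin{lemma}\label{L:gallai}
A family of subtrees of a tree has $n$ pairwise disjoint members, or some set of at most $n-1$ nodes meets all of its members.
\end{lemma}
\begin{proof}
Root the tree. Select a member whose top is deepest, delete all members containing that top, and repeat. Any remaining member that meets the selected one contains its top. Thus the selected members are pairwise disjoint, and their tops meet all members.
\end{proof}

The next definition lets us treat trees and other graphs together.

\begin{definition}[Tree representation]
A {\em tree representation} of $G$ is a tree $T$ with a map $\rho$ from bundles of $G$ to subtrees of $T$, such that intersecting bundles have intersecting images. It is {\em exact} if, in addition, disjoint bundles have disjoint images.
\end{definition}

\begin{lemma}\label{L:triangle}
Let $G$ be connected with no cycle of length at least four. Then $G$ has an exact tree representation $(T,\rho)$ such that $V(G)\subseteq V(T)$, $S\subseteq\rho(S)$ for every bundle $S$, and every subtree of $T$ meets $V(G)$ in a bundle or not at all. The tree $T$ can be built in polynomial time.
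\end{lemma}
\begin{proof}
A $2$-connected graph with at least four vertices has a cycle of length at least four. So every block of $G$ with more than two vertices is a triangle. Replace the three edges of each triangle by a new node adjacent to its three vertices. The result is a tree $T$. Let $\rho(S)$ consist of $S$ and the new nodes of all triangles that have at least two vertices in $S$. This is a subtree. Two disjoint bundles cannot both contain two vertices of one triangle, so the representation is exact. Finally, a path of $T$ between vertices of $G$ becomes a path of $G$ when its new nodes are skipped. This proves the statement about subtrees.
\end{proof}

\section{An Equilibrium Lemma for Trees}\label{S:eq}
Throughout this section, $T$ is a rooted tree. Let $\mathcal{M}$ be the set of functions $\mu:V(T)\to\mathbb{R}_{\ge0}$ of total mass $n$, and write $\mu(S)=\sum_{x\in S}\mu(x)$. We think of $\mu$ as the demand of $n$ agents. We will give each subtree a \textit{level} in $[0,1]$, which says how much of it is on offer.

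On a path, one would place a knife wherever the cumulative demand reaches an integer. We do the same on a tree, accumulating demand from the leaves upward. Each edge receives a small extra mass, so that the knives move continuously along the edges. The demand is scaled down slightly, so that there are at most $n-1$ knives. The level of a subtree falls to zero as a knife approaches it. The following formulas make this precise.

\medskip
\noindent\textbf{Construction.}
Let $c=1-\frac1{2n}$ and $\delta=\frac{1}{4|V(T)|}$. For $\mu\in\mathcal{M}$, define numbers $b_x$ from the leaves upward by
\begin{equation}\label{E:b}
b_x-\delta=c\,\mu(x)+\sum_{y\in\ch(x)}(b_y+\delta).
\end{equation}
These numbers are positive and increase toward the root, where the value is $cn+(2|V(T)|-1)\delta<n$. For a subtree $S$ with top $r$, let
\begin{equation}\label{E:s}
s_S(\mu)=\max_{\kappa\in\{0,\ldots,n\}^{\partial S}}\ \min\Big(\Big\{1+\sum_{y\in\partial S}\kappa_y-b_r\Big\}\cup\big\{b_y-\kappa_y \mid y\in\partial S\big\}\Big).
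\end{equation}
If $\partial S=\emptyset$, this reads $s_S(\mu)=1-b_r$. The level of $S$ is
\[
\Lambda_S(\mu)=\min\big\{1,\ \max\{0,\ 1+s_S(\mu)/\delta\}\big\}.
\]
Each $b_x$ is an affine function of $\mu$, so $\Lambda_S$ is continuous. Moreover, $\Lambda_S(\mu)=1$ if and only if $s_S(\mu)\ge0$, and $\Lambda_S(\mu)>0$ if and only if $s_S(\mu)>-\delta$.

\begin{lemma}\label{L:levels}
For every $\mu\in\mathcal{M}$, there are a set $Z$ of at most $n-1$ nodes and a family of pairwise disjoint subtrees, called {\em cells}, with the following properties.
\begin{enumerate}
\item Every subtree $S$ with $S\cap Z=\emptyset$ has $\Lambda_S(\mu)=1$.
\item Every subtree $S$ with $\Lambda_S(\mu)>0$ is contained in a cell.
\item Every cell $C$ has $c\,\mu(C)<1$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textit{Property 1.} For a node $x$, let $e_x=\floor{b_x}-\sum_{y\in\ch(x)}\floor{b_y}$. By~\eqref{E:b}, this is a nonnegative integer. For a subtree $S$ with top $r$, the sum telescopes:
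\[
\sum_{x\in S}e_x=\floor{b_r}-\sum_{y\in\partial S}\floor{b_y}.
\]
Let $Z=\{x\mid e_x>0\}$. Taking $S=V(T)$ shows that $|Z|\le n-1$. If $S\cap Z=\emptyset$, then $\floor{b_r}=\sum_{y\in\partial S}\floor{b_y}$. The choice $\kappa_y=\floor{b_y}$ then makes every term in~\eqref{E:s} nonnegative, so $\Lambda_S(\mu)=1$.

\smallskip
\textit{Property 2.} Let $\ell_x=\floor{b_x-\delta}$, and let $h_x$ be the largest integer strictly smaller than $b_x+\delta$. Then
\[
h_x\ge\ell_x\qquad\text{and}\qquad \ell_x\ge\sum_{y\in\ch(x)}h_y .
\]
The second inequality holds because its right side is an integer that, by~\eqref{E:b}, is at most $b_x-\delta$. If the first inequality is strict and $x$ is not the root, delete the edge from $x$ to its parent. If the second is strict, delete the node $x$. The cells are the components of the remaining forest.

For a subtree $S$ with top $r$, we have
\[
\ell_r-\sum_{y\in\partial S}h_y=\sum_{x\in S}\Big(\ell_x-\sum_{y\in\ch(x)}h_y\Big)+\sum_{x\in S\setminus\{r\}}(h_x-\ell_x).
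\]
The terms on the right are nonnegative, and they all vanish exactly when no node or edge of $T[S]$ was deleted. Therefore,
\begin{equation}\label{E:cell}
S\text{ is contained in a cell}\quad\Longleftrightarrow\quad \ell_r\le\sum_{y\in\partial S}h_y .
\end{equation}
Suppose that $\Lambda_S(\mu)>0$. Then some integer vector $\kappa$ makes every term in~\eqref{E:s} larger than $-\delta$. For $y\in\partial S$ this gives $\kappa_y<b_y+\delta$, so $\kappa_y\le h_y$. It also gives $b_r-\delta<1+\sum_y\kappa_y$, so $\ell_r\le\sum_y\kappa_y$. By~\eqref{E:cell}, $S$ is contained in a cell.

\smallskip
\textit{Property 3.} Let $C$ be a cell with top $r$. Summing~\eqref{E:b} over $C$ and then applying~\eqref{E:cell}, we get
\[
c\,\mu(C)+2\delta(|C|-1)=(b_r-\delta)-\sum_{y\in\partial C}(b_y+\delta)<\ell_r+1-\sum_{y\in\partial C}h_y\le1.\qedhere
\]
\end{proof}

We now let the agents respond to the levels. The objects on offer are called \textit{lots}, and $f_{i,L}(\lambda)$ is the value to agent $i$ of lot $L$ at level $\lambda$.

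\begin{lemma}[Equilibrium lemma]\label{L:eq}
Let $\LL$ be a finite set of lots, each with a subtree $T_L$ of $T$, and suppose that some $n$ lots have pairwise disjoint subtrees. For $i\in[n]$ and $L\in\LL$, let $f_{i,L}:[0,1]\to\mathbb{R}$ be continuous with $f_{i,L}(0)<0\le f_{i,L}(1)$. Then there are levels $\lambda_L\in[0,1]$ for $L\in\LL$, lots $L_1,\ldots,L_n$ with pairwise disjoint subtrees and positive levels, and a set $Z$ of at most $n-1$ nodes, such that:
\begin{enumerate}
\item $f_{i,L_i}(\lambda_{L_i})\ge f_{i,L}(\lambda_L)$ for all $i\in[n]$ and $L\in\LL$;
\item $\lambda_L=1$ whenever $T_L\cap Z=\emptyset$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $D$ be the compact convex set of tuples $z=(z_1,\ldots,z_n)$ of probability distributions on $\LL$. For $z\in D$, define $\mu_z\in\mathcal{M}$ by placing mass $\sum_i z_i(L)$ on the top of $T_L$, for each lot $L$. Call $L$ a \textit{favorite} of agent $i$ at $z$ if it maximizes $f_{i,L}(\Lambda_{T_L}(\mu_z))$ over $\LL$. Let $\Phi(z)$ be the set of those $z'\in D$ for which every $z'_i$ is supported on favorites of $i$ at $z$. The sets $\Phi(z)$ are nonempty and convex. The graph of $\Phi$ is closed, because the functions being maximized are continuous in $z$. By Kakutani's fixed point theorem~\cite{Kakutani}, there is a $z$ with $z\in\Phi(z)$.

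Put $\lambda_L=\Lambda_{T_L}(\mu_z)$, and take $Z$ and the cells from Lemma~\ref{L:levels} applied to $\mu_z$. The second statement follows at once. One of the $n$ lots with pairwise disjoint subtrees avoids $Z$. It has level one, so its value is nonnegative for every agent. A lot of level zero has negative value. Hence every favorite has positive level, and its subtree lies in a cell.

Join agent $i$ to a cell if that cell contains the subtree of a favorite of $i$. Suppose that a nonempty set $B$ of agents is joined to exactly $g$ cells. The members of $B$ place all their mass on these cells, so the cells have total mass at least $|B|$. By Property~3,
\[
g>c\,|B|\ge |B|-\tfrac12 ,
\]
and thus $g\ge|B|$. By Hall's theorem, the agents can be matched to distinct cells. Let $L_i$ be a favorite of $i$ whose subtree lies in her cell. Since the cells are disjoint, so are these subtrees.
\end{proof}

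\section{Existence Results}\label{S:exist}
To apply Lemma~\ref{L:eq} to indivisible items, we must say what a fraction of a bundle is. We treat it as a menu of smaller bundles. The menu grows with the level, and a bundle enters it only after all bundles properly contained in it have entered. This order yields \EFX, and it allows each agent's level to be rounded up.

\begin{lemma}\label{L:main}
Let $(T,\rho)$ be a tree representation of a graph $G$, not necessarily connected. Then there are an \EFX allocation and a set $Z$ of at most $n-1$ nodes of $T$ such that $\rho(S)\cap Z\neq\emptyset$ for every coveted bundle $S$. Moreover, they can be chosen so that no bundle of unassigned vertices is coveted.
\end{lemma}
\begin{proof}
Suppose first that no $n$ bundles have pairwise disjoint images. By Lemma~\ref{L:gallai}, some set $Z$ of at most $n-1$ nodes meets all images. Then any allocation of $n$ singletons proves the first statement.

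Otherwise, let $\LL$ be the set of all bundles, with $T_L=\rho(L)$. For each lot $L$, list the bundles contained in $L$ as $X^L_1,\ldots,X^L_{N_L}$ in order of nondecreasing size. Define
\[
f_{i,L}(0)=-1,\qquad f_{i,L}(j/N_L)=\max_{h\in[j]}u_i(X^L_h)\quad\text{for }j\in[N_L],
\]
and interpolate linearly. These functions are continuous and nondecreasing, and $f_{i,L}(1)=u_i(L)\ge0$. Apply Lemma~\ref{L:eq}, and put $t_i=f_{i,L_i}(\lambda_{L_i})$.

Fix an agent $i$, write $L=L_i$, and let $j=\lceil N_L\lambda_L\rceil\ge1$. Let $\pi_i$ be a bundle among $X^L_1,\ldots,X^L_j$ that she values most. Then
\[
u_i(\pi_i)=f_{i,L}(j/N_L)\ge t_i .
\]
The lots $L_1,\ldots,L_n$ have disjoint images, so they are disjoint. Thus $(\pi_1,\ldots,\pi_n)$ is an allocation.

With $i$, $L$ and $j$ as above, let $Y\subsetneq\pi_i$ be a bundle. It precedes $\pi_i$ in the list, so it is among $X^L_1,\ldots,X^L_{j-1}$. For every agent $k$,
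\[
u_k(Y)\le f_{k,L}\big((j-1)/N_L\big)\le f_{k,L}(\lambda_L)\le t_k\le u_k(\pi_k).
\]
By Observation~\ref{O:efx}, the allocation is \EFX. Next, let $S$ be a bundle with $\rho(S)\cap Z=\emptyset$. Then $\lambda_S=1$, so $u_k(S)=f_{k,S}(1)\le t_k\le u_k(\pi_k)$ for every $k$. Hence $S$ is not coveted. This proves the first statement.

For the second statement we use the exchange step of Chaudhury et al.~\cite{CKMS}. Keep $Z$ fixed. Among the allocations that satisfy the first statement, take one that maximizes $\sum_iu_i(\pi_i)$. Suppose that some bundle of unassigned vertices is coveted, and let $S$ be an inclusion-minimal one. Give $S$ to an agent who covets it, in place of her bundle. Nobody's value decreases, so no bundle becomes newly coveted. No bundle properly contained in $S$ is coveted. Thus the first statement still holds and the sum has increased, a contradiction.
\end{proof}

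\subsection{Trees and Graphs without Long Cycles}
Our main theorem now follows.

\ThTree*
\begin{proof}
Apply Lemma~\ref{L:main} with $T=G$ and $\rho(S)=S$. The set $Z$ is a blocker. Observation~\ref{O:share} gives \MMS and weak Pareto optimality.
\end{proof}

The obstruction in the next proof is the discrete form of a known example on a circular cake; see~\cite{BHS}.

\ThChar*
\begin{proof}
Clearly (1) implies (2).

Suppose that (3) fails. Split the vertices of a cycle of length at least four into four consecutive nonempty paths $P_1,P_2,P_3,P_4$. Agent~1 has value $1$ for a bundle that contains $P_1\cup P_2$ or $P_3\cup P_4$. Agent~2 has value $1$ for a bundle that contains $P_2\cup P_3$ or $P_4\cup P_1$. All other values are $0$. Both maximin shares equal $1$, but every bundle of value $1$ to agent~1 meets every bundle of value $1$ to agent~2. So (2) fails.

Finally, assume (3). Apply Lemma~\ref{L:main} to the exact representation of Lemma~\ref{L:triangle}. If there were $n$ pairwise disjoint coveted bundles, then their images would be pairwise disjoint and would all meet $Z$. This is impossible, so Observation~\ref{O:share} gives (1).
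\end{proof}

\subsection{General Graphs}
A \textit{strict bramble} of $G$ is a family of pairwise intersecting bundles. Its \textit{order} is the least size of a vertex set that meets all its members, and $\sbn(G)$ is the largest order of a strict bramble. A \textit{lenient tree decomposition} of $G$ is a tree $T$ with a set $\chi(x)\subseteq V(G)$ for each node $x$, such that:
\begin{enumerate}
\item for every vertex $v$, the set $\{x\mid v\in\chi(x)\}$ is a subtree;
\item both ends of every edge of $G$ lie in $\chi(x)\cup\chi(y)$ for some equal or adjacent nodes $x,y$.
\end{enumerate}
Its \textit{width} is $\max_x|\chi(x)|$. We use the following duality theorem; compare also~\cite{BLV}.

\begin{proposition}[Lardas, Protopapas, Thilikos and Zoros~\cite{LPTZ}]\label{P:sbn}
For every graph $G$, the minimum width of a lenient tree decomposition of $G$ equals $\sbn(G)$.
\end{proposition}

\ThSbn*
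\begin{proof}
Take a lenient tree decomposition $(T,\chi)$ of width $\sbn(G)$, and let $\rho(S)=\{x\mid\chi(x)\cap S\ne\emptyset\}$. The subtrees of two adjacent vertices of $G$ intersect or are joined by an edge of $T$. Hence $\rho(S)$ is a subtree for every bundle $S$, and $(T,\rho)$ is a tree representation. For the allocation and the set $Z$ of Lemma~\ref{L:main}, the set $\bigcup_{x\in Z}\chi(x)$ is a blocker of size at most $\sbn(G)(n-1)$. The share guarantee follows from Observation~\ref{O:share}.

For the converse, let $\mathcal{B}$ be a strict bramble of order $\sbn(G)$. Both agents have value $1$ for a bundle that contains a member of $\mathcal{B}$, and value $0$ otherwise. Two disjoint bundles cannot both have value $1$. So in every allocation some agent has value $0$, and she covets all members of $\mathcal{B}$.
\end{proof}

\begin{remark}\label{R:fvs}
Every tree decomposition is lenient, so Theorem~\ref{th:sbn} gives \EFX together with $\mms_i^d$ for $d=n+(n-1)\tw(G)$. The same holds for $d=n+\fvs(G)$. To see this, let $F$ be a smallest vertex set such that $G-F$ is a forest. If $G-F$ has at least $n$ vertices, apply Lemma~\ref{L:main} to $G-F$, with $\rho(S)=S$ and with $T$ obtained from $G-F$ by adding edges. Then $F\cup Z$ is a blocker in $G$. Otherwise, allocate singletons; the blocker $V(G)$ has size at most $|F|+n-1$.
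\end{remark}

\section{An FPT Algorithm Parameterized by the Number of Agents}\label{S:fpt}
In this section, all values lie in $\{0,\ldots,U\}$. The proof of Lemma~\ref{L:main} may use exponentially many lots, each with an exponentially long menu. For \MMS, the lots can be limited to the at most $n^2$ bundles of the agents' maximin partitions. To deal with the menus, we first show that a solution can be traced agent by agent. We then construct only those points of each menu that such traces visit.

\subsection{Tracing a Solution}
Let $\mathcal{K}$ be a set of $n$ lots, and let $r_1,\ldots,r_n$ be real numbers. For $i\in[n]$ and $L\in\mathcal{K}$, let $f_{i,L}:[0,1]\to\mathbb{R}$ be continuous, strictly increasing and piecewise linear, with $f_{i,L}(0)<r_i$. For a bijection $\sigma:[n]\to\mathcal{K}$ and levels $\lambda\in[0,1]^{\mathcal{K}}$, write $t_i=f_{i,\sigma(i)}(\lambda_{\sigma(i)})$. The pair $(\sigma,\lambda)$ is \textit{feasible} if $t_i\ge r_i$ and $t_i\ge f_{i,L}(\lambda_L)$ for all $i\in[n]$ and $L\in\mathcal{K}$. The next proof follows the perturbation argument of Alkan, Demange and Gale~\cite{ADG}.

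\begin{lemma}\label{L:trace}
If a feasible pair exists, then there are a feasible pair $(\sigma,\lambda)$ and an ordering $i_1,\ldots,i_n$ of the agents such that, for every $j\in[n]$,
\begin{equation}\label{E:trace}
t_{i_j}=\max\Big(\{r_{i_j}\}\cup\big\{f_{i_j,\sigma(i_h)}(\lambda_{\sigma(i_h)})\mid h<j\big\}\Big).
\end{equation}
\end{lemma}
\begin{proof}
By compactness, some feasible pair $(\sigma,\lambda)$ minimizes $\sum_L\lambda_L$. All its levels are positive, since $f_{i,L}(0)<r_i$. Build the ordering greedily, appending any agent for whom~\eqref{E:trace} holds. Suppose that this process stops with a nonempty set $B$ of agents left. By feasibility, every $i\in B$ has $t_i>r_i$, and $t_i>f_{i,L}(\lambda_L)$ for all $L\notin\sigma(B)$.

Let $H$ be the bipartite graph on $B$ and $\sigma(B)$ in which $iL$ is an edge when $f_{i,L}(\lambda_L)=t_i$. It has the perfect matching given by $\sigma$. Let $a_{iL}>0$ be the left derivative of $f_{i,L}$ at $\lambda_L$, and let $\sigma'$ be a perfect matching of $H$ that minimizes the sum of the costs $\ln a_{iL}$. By linear programming duality for bipartite perfect matching, there are real numbers $\alpha_i$ and $\beta_L$ with $\alpha_i+\beta_L\le\ln a_{iL}$ on all edges of $H$, and with equality on $\sigma'$.

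Reassign the lots of $\sigma(B)$ according to $\sigma'$, and lower the level of each $L\in\sigma(B)$ by $\eta e^{-\beta_L}$, where $\eta>0$ is small. For an edge $iL$ of $H$, the value of $L$ to $i$ drops by
\[
\eta\, a_{iL}e^{-\beta_L}\ge\eta\, e^{\alpha_i},
\]
with equality for $L=\sigma'(i)$. So each $i\in B$ weakly prefers her new lot to all her neighbors in $H$. Her other feasibility inequalities were strict, and they persist for small $\eta$. Agents outside $B$ keep their lots and levels, and no level has risen. The new pair is therefore feasible and has a smaller sum of levels, a contradiction.
\end{proof}

\subsection{Building the Menus on Demand}
We describe a menu by the vector of its values to the $n$ agents. The coordinates are kept non-integral, which leaves room to make them strictly increasing.

\begin{definition}[Offer]
Let $L$ be a bundle and let $w\in(\mathbb{Q}\setminus\mathbb{Z})^n$. An {\em $i$-witness} of $w$ is a bundle $X\subseteq L$ such that $u_i(X)\ge\floor{w_i}$, and $u_k(Y)\le w_k$ for every agent $k$ and every bundle $Y\subsetneq X$. An {\em offer} for $L$ is such a vector $w$ together with an $i$-witness for each agent $i$.
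\end{definition}

For each lot $L$ we maintain a \textit{chain}, that is, a list of offers that is strictly increasing in every coordinate. Initially the chain has two offers. The first is $(-\frac12,\ldots,-\frac12)$, with a single vertex of $L$ as every witness. The last is $(u_1(L)+\frac12,\ldots,u_n(L)+\frac12)$, with $L$ as every witness.

\begin{lemma}\label{L:cut}
Given a chain for $L$, an agent $i$ and a non-integral rational $\theta$ with $-\frac12\le\theta\le u_i(L)+\frac12$, we can find in polynomial time an offer $w$ with $w_i=\theta$ that belongs to the chain or can be inserted into it.
\end{lemma}
\begin{proof}
Assume that the chain has no such offer. Let $w'$ and $w''$ be its consecutive offers with $w'_i<\theta<w''_i$. Let $X''$ be the $i$-witness of $w''$, so that $u_i(X'')\ge\floor{\theta}$. Delete vertices from $X''$ one at a time, for as long as what remains is a bundle of value at least $\floor\theta$ to $i$. Call the result $X$, and let $\mathcal{Y}$ be the family of bundles of the form $X\setminus\{v\}$ with $v\in X$. Every $Y\in\mathcal{Y}$ has $u_i(Y)<\floor\theta$.

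Set $w_i=\theta$. For $k\ne i$, define the integer
\[
z_k=\max\big(\{\floor{w'_k}\}\cup\{u_k(Y)\mid Y\in\mathcal{Y}\}\big).
\]
The members of $\mathcal{Y}$ are properly contained in $X''$, so $z_k\le\floor{w''_k}<w''_k$. Also $z_k+1>w'_k$. Hence the open intervals $(z_k,z_k+1)$ and $(w'_k,w''_k)$ intersect. Let $w_k$ be the midpoint of their intersection. Then $\floor{w_k}=z_k$, and $w$ lies strictly between $w'$ and $w''$ in every coordinate.

It remains to give witnesses. By Observation~\ref{O:efx}, every bundle properly contained in $X$ lies in a member of $\mathcal{Y}$, so it has value at most $w_k$ to every agent $k$, including $k=i$. Thus $X$ is an $i$-witness. Now let $k\ne i$. If $z_k=\floor{w'_k}$, then the $k$-witness of $w'$ is a $k$-witness of $w$. Otherwise $z_k=u_k(Y)$ for some $Y\in\mathcal{Y}$, and this $Y$ is a $k$-witness.
\end{proof}

We write $\textsc{Cut}(L,i,\theta)$ for the operation that returns this offer, after inserting it into the chain if it is new.

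\subsection{The Algorithm}
The input is a family $\LL$ of bundles and nonnegative integer targets $q_1,\ldots,q_n$. Put $r_i=q_i+\frac12$, and initialize a chain for every lot $L\in\LL$. For every ordering $i_1,\ldots,i_n$ of the agents and every sequence $K_1,\ldots,K_n$ of pairwise disjoint lots, run the following \textit{trial}. All trials share the same chains, and no offer is ever removed.
\begin{enumerate}
\item For $j=1,\ldots,n$, let $\theta_j=\max\{r_{i_j},w^1_{i_j},\ldots,w^{j-1}_{i_j}\}$. If $\theta_j>u_{i_j}(K_j)+\frac12$, abandon the trial. Otherwise, let $w^j=\textsc{Cut}(K_j,i_j,\theta_j)$.
\item If $w^h_{i_j}\le\theta_j$ for all $h,j\in[n]$, then the trial \textit{succeeds}: give each agent $i_j$ the $i_j$-witness of $w^j$, and stop.
\end{enumerate}
Each $\theta_j$ is positive and non-integral, so the calls to \textsc{Cut} are valid.

\begin{lemma}\label{L:algo}
Suppose that $G$ has a tree representation $(T,\rho)$ with the following property: for every agent $i$ and every set $Z$ of at most $n-1$ nodes, some $L\in\LL$ has $\rho(L)\cap Z=\emptyset$ and $u_i(L)\ge q_i$. Then the algorithm returns an \EFX allocation with $u_i(\pi_i)\ge q_i$ for all $i$, in time $(n|\LL|)^{\mathcal{O}(n)}(m+\log U)^{\mathcal{O}(1)}$.
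\end{lemma}
\begin{proof}
First, consider a successful trial. The witnesses lie in disjoint lots, and $u_{i_j}(\pi_{i_j})\ge\floor{\theta_j}\ge q_{i_j}$. For a bundle $Y\subsetneq\pi_{i_h}$, we have $u_{i_j}(Y)\le w^h_{i_j}\le\theta_j$. Since values are integers, $u_{i_j}(Y)\le\floor{\theta_j}\le u_{i_j}(\pi_{i_j})$. So the output is \EFX and meets the targets.

Second, suppose for a contradiction that no trial succeeds. Consider the chains as they stand after the last trial. For each lot $L$, place the offers of its chain at equally spaced points of $[0,1]$, the first at $0$ and the last at $1$. Linear interpolation gives a curve $(f_{1,L},\ldots,f_{n,L})$. Each $f_{i,L}$ is strictly increasing, with $f_{i,L}(0)=-\frac12$ and $f_{i,L}(1)=u_i(L)+\frac12$. Every offer ever returned for $L$ lies on this curve.

By the hypothesis and Lemma~\ref{L:gallai}, some $n$ lots have pairwise disjoint images. Apply Lemma~\ref{L:eq} with $T_L=\rho(L)$. By the hypothesis again, each agent $i$ has a lot $L$ of level one with $f_{i,L}(1)\ge r_i$. Thus we obtain a feasible pair on a set of $n$ pairwise disjoint lots. Let $(\sigma,\lambda)$ and $i_1,\ldots,i_n$ be given by Lemma~\ref{L:trace}, and consider the trial with this ordering and $K_j=\sigma(i_j)$.

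We claim that this trial has $\theta_j=t_{i_j}$ and $w^j=(f_{k,K_j}(\lambda_{K_j}))_{k\in[n]}$ for every $j$. Assume this for all smaller indices. Then $\theta_j=t_{i_j}$ by~\eqref{E:trace}. In particular $\theta_j\le f_{i_j,K_j}(1)$, so the trial is not abandoned. The offer $w^j$ lies on the curve of $K_j$, and its coordinate $i_j$ equals $t_{i_j}$. By strict monotonicity, it is the point of the curve at level $\lambda_{K_j}$. This proves the claim. Feasibility now gives $w^h_{i_j}\le\theta_j$ for all $h$ and $j$. So this trial succeeded, a contradiction.

Finally, there are at most $N=n\cdot n!\cdot|\LL|^n$ calls to \textsc{Cut}. All coordinates are dyadic rationals in $[-\frac12,U+\frac12]$, and each call at most doubles the largest denominator. Hence they have $\mathcal{O}(N+\log U)$ bits. The running time is polynomial in $N$, $m$ and $\log U$.
\end{proof}

It remains to supply the maximin partitions. We compute them by the usual greedy procedure on trees.

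\ThFpt*
\begin{proof}
Take the representation $(T,\rho)$ of Lemma~\ref{L:triangle}, and root $T$. Fix an agent $i$ and an integer $q\ge0$. Process the nodes from the leaves upward. At a node $x$, let $R_x$ be the union of $\{x\}$ and the sets $R_y$ of its unmarked children $y$. Mark $x$ if $R_x\cap V(G)$ is nonempty and has value at least $q$ to $i$.

The sets $R_x\cap V(G)$ of the marked nodes are pairwise disjoint bundles of value at least $q$. Conversely, let $S$ be a bundle of value at least $q$, and let $x$ be the top of $\rho(S)$. If $\rho(S)$ contained no marked node, then $S\subseteq\rho(S)\subseteq R_x$, and $x$ would have been marked. Since the representation is exact, the number of marked nodes is therefore the largest number of pairwise disjoint bundles of value at least $q$.

By binary search on $q$, we find $q_i=\mms_i^n$ and $n$ pairwise disjoint bundles of value at least $q_i$ to agent $i$, in polynomial time. Let $\LL$ consist of these bundles for all agents, so that $|\LL|\le n^2$. The $n$ bundles of each agent have pairwise disjoint images, so every set of at most $n-1$ nodes misses one of these images. Lemma~\ref{L:algo} now applies.
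\end{proof}

\section{Conclusion}
On trees, leaving items unassigned makes \EFX compatible with exact maximin shares and weak Pareto optimality, for all monotone valuations. We determined the connected graphs on which this holds, and extended the underlying blocker bound to all graphs through the strict bramble number.

Two algorithmic questions remain. We do not know whether an \EFX and \MMS allocation of a tree can be found in time polynomial in both $n$ and $m$, even for additive valuations. Also, the allocation of Theorem~\ref{th:fpt} is not guaranteed to be weakly Pareto optimal or to have a small blocker. Can the full conclusion of Theorem~\ref{th:tree} be reached in \FPT time?

There is also a structural question. Consider the families of bundles of $G$ that have no $n$ pairwise disjoint members, and let $\beta(G,n)$ be the largest number of vertices needed to meet all members of such a family. As in the proof of Theorem~\ref{th:sbn}, identical valuations with values $0$ and $1$ can force every blocker to have size at least $\beta(G,n)$. Is there always an \EFX allocation with a blocker of size at most $\beta(G,n)$? Theorems~\ref{th:tree} and~\ref{th:sbn} show that there is one when $G$ is a tree and when $n=2$.

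\end{document}
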